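# The limiting error probability of discriminating amplitude damping channels with close damping rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds for adaptive quantum channel discrimination are often tested on amplitude damping channels with close damping rates. We determine the limit of the error probability that these bounds approximate. Suppose that the number $n$ of queries grows, that the angles $\arcsin\sqrt r$ of the candidate rates $r$ differ by $O(n^{-1/2})$, and that $nr\to\infty$. Then, for any fixed prior and groups, discriminating products of a fixed number of amplitude damping channels has asymptotically the same error probability as discriminating coherent states, with or without adaptivity. For two channels whose angles differ by $\Delta$, the answer is the Bures angle bound of Ito and Mori with $\cos n\Delta$ replaced by $\cos^n\Delta$. Channel position finding also has a closed formula. For two channels whose rates tend to a point of $(0,1)$ with $n\Delta^2>0$ fixed, we show that adaptivity lowers the error probability by $\Theta(n^{-2/5})$ for equal priors and by $\Theta(n^{-1/3})$ for unequal positive priors.

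## I. Introduction

In quantum channel discrimination, one of several known channels is given as an oracle, and we must decide which one. The minimum error probability $p_{\rm err}(n)$ with $n$ adaptive queries is known only for special families, and much work has gone into lower bounds [1–6]. The amplitude damping channel is a standard test case for them.

For two such channels with damping rates $r_0,r_1$ and priors $p_0,p_1$, Ito and Mori [1] used the Bures angle to prove

$$
p_{\rm err}(n)\ge h(\cos n\Delta),\qquad h(F):=\tfrac12\Bigl(1-\sqrt{1-4p_0p_1F^2}\Bigr), \tag{1}
$$

for $n\Delta\le\pi/2$, where $\Delta=|\arcsin\sqrt{r_0}-\arcsin\sqrt{r_1}|$. The number $h(F)$ is the error probability for two pure states with overlap $F$, and the corresponding bound for unitary channels is attained. Ito and Mori also derived bounds from the trace distance. They compared their bounds with those of [2–4] at rates differing by $0.01$, both for two channels and for channel position finding.

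In this study, we ask what these curves approximate. Are $n$ queries to this noisy channel also worth a family of pure states, and if so, with what overlaps?

Two earlier results come closest. For non-adaptive algorithms, Nair's work on optical loss [7, 8] gives the lower bound $h(\cos^n\Delta)$. For adaptive algorithms, the best bound known to us at close rates comes from the quantum Fisher information about $\arcsin\sqrt r$, which is at most $4n$ [9]. Integrating it, as Sieniawski and Demkowicz-Dobrzański do [5] (see also [6]), gives $h(\cos(\sqrt n\Delta))$ for $\sqrt n\Delta\le\pi/2$. Neither argument shows that its bound is attained. The adaptive and non-adaptive problems can also differ: with two queries, they do so in examples involving amplitude damping [10].

We first prove that $p_{\rm err}(n)-h(\cos^n\Delta)$ tends to zero, uniformly in $n$, as $\Delta^2/\min(r_0,r_1)\to0$. Thus the non-adaptive bound is asymptotically valid for adaptive algorithms, and it is asymptotically attained. This follows from a limit theorem for the group discrimination problems of [1] on products of amplitude damping channels with close rates. The same theorem solves channel position finding in this limit.

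The proof has two parts. The channel can be simulated exactly from copies of a pure state, and a copy is spent only when a decay occurs. Conversely, one fixed non-adaptive probe approximately returns a copy of that state for every decay it suffers. Together they show that $n+w$ parallel queries simulate $n$ adaptive queries to a channel of rate $r>0$ within error $8\sqrt{(n+w)/r}\,/w$.

We next measure the advantage of adaptivity that remains. For two channels with $n\Delta^2>0$ fixed and rates tending to a point of $(0,1)$, it is of order $n^{-2/5}$ for equal priors and $n^{-1/3}$ for unequal positive priors.

Several ingredients have precedents.

- Bounding adaptive algorithms by simulating the channel from a program state is a known method [9, 11], usually applied with one state per query.
- The overlap of our program states appears in the work of Mitchison and Massar on absorption-free discrimination [12], which was continued in [13].
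- Recording the losses by means of an ancilla is the idea behind Nair's probes [7].
- The coherent-state limit is analogous to local asymptotic normality for states [14].

Section II introduces the channel and the program states, and Section III defines the problems. Section IV states the main results, and Section V applies them. Section VI contains the proofs, and Section VII lists what remains open.

## II. The amplitude damping channel and waiting-time states

All damping rates lie in $(0,1]$. We write

$$
\Delta(r,r'):=\bigl|\arcsin\sqrt r-\arcsin\sqrt{r'}\bigr|,
$$

so that $\cos\Delta(r,r')=\sqrt{rr'}+\sqrt{(1-r)(1-r')}$.

**Definition 1 (Amplitude damping channel and jump measurement).** Let

$$
M_0^r:=|0\rangle\langle0|+\sqrt{1-r}\,|1\rangle\langle1|,\qquad M_1^r:=\sqrt r\,|1\rangle\langle1|.
$$

The amplitude damping channel $\mathcal E^r$ has Kraus operators $M_0^r$ and $\sqrt r\,|0\rangle\langle1|$. The *jump measurement* $\mathcal J^r$ has Kraus operators $M_0^r,M_1^r$ and reports its outcome. The outcome $1$ is called a jump.

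**Lemma 1.** *Each of $\mathcal E^r$ and $\mathcal J^r$ can be simulated with one use of the other, by a circuit independent of $r$.*

*Proof.* Flipping the qubit after a jump and forgetting the outcome turns $\mathcal J^r$ into $\mathcal E^r$. Conversely, map $|x\rangle$ to $|x\rangle|x\rangle$, apply $\mathcal E^r$ to the second qubit, and apply a CNOT from the first qubit to the second. The two Kraus operators become $M_b^r\otimes|b\rangle$ for $b=0,1$. Measuring the second qubit gives $\mathcal J^r$. ∎

Whatever happened earlier, a use of $\mathcal J^r$ jumps with probability at most $r$. Hence the number of jumps in $n$ adaptive uses is stochastically dominated by a binomial variable $\mathrm{Bin}(n,r)$.

**Definition 2 (Waiting-time state).** A *counter* is a system with orthonormal basis $|0\rangle,|1\rangle,\dots$. Its waiting-time state with rate $r$ is

$$
|\chi_r\rangle:=\sum_{m\ge0}\sqrt{r(1-r)^m}\,|m\rangle .
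$$

This is the number of failures before the first success in Bernoulli trials, held in superposition. In optics it is known as a coherent phase state [15]. The overlaps are

$$
\lambda(r,r'):=\langle\chi_r|\chi_{r'}\rangle=\frac{\sqrt{rr'}}{1-\sqrt{(1-r)(1-r')}},\qquad
\lambda(r,r')^{-2}=1+\frac{(\sqrt{1-r}-\sqrt{1-r'})^2}{rr'}. \tag{2}
$$

## III. Discrimination problems for amplitude damping channels

We specialize the quantum channel group discrimination problem of [1].

**Definition 3 (Damping problem).** A damping problem with $\ell$ positions consists of a finite set $\Xi$, a prior $(p_\xi)_{\xi\in\Xi}$, rates $r_1^\xi,\dots,r_\ell^\xi\in(0,1]$ for each $\xi$, and finitely many groups $C_\eta\subseteq\Xi$. With probability $p_\xi$, the oracle is $\bigotimes_{i=1}^\ell\mathcal E^{r_i^\xi}$. An answer $\eta$ is correct if $\xi\in C_\eta$.

An adaptive algorithm alternates oracle calls with arbitrary channels and then measures. A non-adaptive algorithm makes all calls in parallel on one input state. We write $p_{\rm err}(n)$ and $p_{\rm err}^{\rm na}(n)$ for the respective infima of the error probability with $n$ queries, allowing any finite-dimensional working system. By Lemma 1, neither quantity changes if every $\mathcal E^r$ is replaced by $\mathcal J^r$.

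Let $G$ be the Gram matrix of unit vectors $(\psi^\xi)_{\xi\in\Xi}$. We write $e(G)$ for the minimum error probability, with the same prior and groups, when one copy of $\psi^\xi$ is given in place of the oracle. This depends only on $G$. Since we may take the vectors to be the columns of $G^{1/2}$, the function $e$ is uniformly continuous on the compact set of such matrices.

We use two known formulas.

**Proposition 1 ([16, 17]).**

*(a) Let $\psi^0,\psi^1$ be vectors, not necessarily normalized, and let $a=p_0\|\psi^0\|^2+p_1\|\psi^1\|^2$. The minimum of $p_0\langle\psi^0|E_1|\psi^0\rangle+p_1\langle\psi^1|E_0|\psi^1\rangle$ over POVMs $(E_0,E_1)$ is*

$$
\tfrac12\Bigl(a-\sqrt{a^2-4p_0p_1|\langle\psi^0|\psi^1\rangle|^2}\Bigr).
$$

*(b) For $\ell$ equiprobable unit vectors whose pairwise inner products all equal $x\in[0,1]$, the minimum error probability of identification is*

$$
h_\ell(x):=\frac{\ell-1}{\ell^2}\Bigl(\sqrt{1+(\ell-1)x}-\sqrt{1-x}\Bigr)^2 .
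$$

## IV. Main results

We present five theorems. The first bounds adaptive algorithms by a pure-state problem.

**Theorem 1.** *For a damping problem and positive integers $L_1,\dots,L_\ell$, let $\Lambda_{\xi\xi'}:=\prod_i\lambda(r_i^\xi,r_i^{\xi'})^{L_i}$. Then, for every $n$,*

$$
p_{\rm err}(n)\ge e(\Lambda)-\sum_{\xi}p_\xi\sum_{i=1}^\ell\Pr\bigl[\mathrm{Bin}(n,r_i^\xi)\ge L_i\bigr].
$$

The second makes any adaptive algorithm parallel at the cost of additional queries.

**Theorem 2.** *For every adaptive algorithm with $n$ queries and every integer $w\ge1$, there is a non-adaptive algorithm with $n+w$ queries such that, on every oracle $\bigotimes_i\mathcal E^{r_i}$ with positive rates, the two output distributions have total variation distance at most*

$$
\frac8w\sum_{i=1}^\ell\sqrt{\frac{n+w}{r_i}} .
$$

*Its input state depends only on $n$, $w$ and $\ell$. In particular, if all rates of a damping problem are at least $r_{\min}$, then*

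$$
p^{\rm na}_{\rm err}(n+w)\le p_{\rm err}(n)+\frac{8\ell}{w}\sqrt{\frac{n+w}{r_{\min}}}.
$$

The third identifies the limit.

**Theorem 3.** *Consider a sequence of damping problems in which $\ell$, $\Xi$, the prior and the groups are fixed, while $n$ and the rates vary. Assume that, for all $i,\xi,\xi'$,*

$$
nr_i^\xi\to\infty\qquad\text{and}\qquad n\Delta(r_i^\xi,r_i^{\xi'})^2=O(1).
$$

*Then both $p_{\rm err}(n)$ and $p^{\rm na}_{\rm err}(n)$ equal $e(\Gamma)+o(1)$, where*

$$
\Gamma_{\xi\xi'}:=\exp\Bigl(-\frac n2\sum_{i=1}^\ell\Delta(r_i^\xi,r_i^{\xi'})^2\Bigr).
$$

Here $\Gamma$ is the Gram matrix of the $\ell$-mode coherent states with real amplitudes $\sqrt n\arcsin\sqrt{r_i^\xi}$.

The last two theorems concern two channels, that is, $\ell=1$ and $\Xi=\{0,1\}$ with singleton groups. In this case we write the rates as $r_0,r_1$ and put

$$
s_\xi:=\sqrt{r_\xi},\qquad c_\xi:=\sqrt{1-r_\xi},\qquad \Delta:=\Delta(r_0,r_1).
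$$

We first give a closed-form bound with no additive loss.

**Theorem 4.** *For all $r_0,r_1\in(0,1]$ and all $n$,*

$$
p_{\rm err}(n)\ge h\bigl(Z_n^{-1/2}\bigr),\qquad
Z_n:=p_0\Bigl(1+\frac{(c_0-c_1)^2}{r_1}\Bigr)^n+p_1\Bigl(1+\frac{(c_0-c_1)^2}{r_0}\Bigr)^n .
$$

Finally, we compare the speeds of convergence.

**Theorem 5.** *Fix priors $p_0,p_1>0$, a number $\tau>0$ and a rate $r\in(0,1)$. Let $n\to\infty$ and $r_0,r_1\to r$ with $n\Delta^2=\tau$. Then*

$$
p_{\rm err}(n)=h(e^{-\tau/2})+O(n^{-1/2}),
$$

*whereas $p^{\rm na}_{\rm err}(n)-h(e^{-\tau/2})$ is positive for large $n$ and satisfies*

$$
p^{\rm na}_{\rm err}(n)-h(e^{-\tau/2})=
\begin{cases}\Theta(n^{-2/5})&\text{if }p_0=p_1,\\ \Theta(n^{-1/3})&\text{if }p_0\ne p_1.\end{cases}
$$

*Hence $p^{\rm na}_{\rm err}(n)-p_{\rm err}(n)$ has these same orders. The implied constants may depend on $p_0$, $\tau$ and $r$.*

## V. Applications

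### A. Application of Theorems 3 and 4: Two amplitude damping channels

**Corollary 1.** *Fix the priors, and let $r_0\ne r_1$ vary so that $\Delta^2/\min(r_0,r_1)\to0$. Then*

$$
\sup_{n\ge0}\bigl|p_{\rm err}(n)-h(\cos^n\Delta)\bigr|\to0,
$$

*and the same holds for $p^{\rm na}_{\rm err}$.*

*Proof.* Put $n=\lfloor\tau/\Delta^2\rfloor$. For each fixed $\tau>0$, Theorem 3 and Proposition 1(a) give $p_{\rm err}(n)\to h(e^{-\tau/2})$. This is trivially true for $\tau=0$. The quantities $p^{\rm na}_{\rm err}(n)$ and $h(\cos^n\Delta)$ have the same limit. All three are nonnegative and non-increasing in $\tau$, and the limit is continuous and vanishes at infinity. The convergence is therefore uniform in $\tau$. ∎

For equal priors and fixed $\epsilon\in(0,1/2)$, it follows that the least number of queries with error at most $\epsilon$ is, in this limit,

$$
\frac{1+o(1)}{\Delta^2}\,\ln\frac1{4\epsilon(1-\epsilon)} .
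$$

The obvious algorithm sends $|1\rangle$ in every query and counts the decays. It attains the Fisher information $4n$, but it is not optimal for discrimination. For equal priors and rates tending to a point of $(0,1)$, the central limit theorem gives it the limiting error $\Phi(-\sqrt\tau)$, where $\Phi$ is the standard normal distribution function. As $\epsilon\to0$, the ratio of its limiting query count to the optimal one tends to $2$.

Table I evaluates the analytic bounds at the rates used in [1].

| $n$ | Bound (1) | $h(\cos(\sqrt n\Delta))$ | Theorem 4 | $h(\cos^n\Delta)$ |
|---|---|---|---|---|
| 90 | 0.0026 | 0.4229 | 0.4230 | 0.4231 |
| 1000 | – | 0.2533 | 0.2581 | 0.2583 |
| 5000 | – | 0.0429 | 0.0708 | 0.0711 |
| 10000 | – | – | 0.0176 | 0.0178 |

*Table I. Three lower bounds for adaptive algorithms, with $p_0=p_1=1/2$, $r_0=0.10$ and $r_1=0.11$. A dash means that the bound does not apply. The last column is the approximation in Corollary 1, which we do not claim as an adaptive bound at finite $n$.*

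### B. Application of Theorem 3: Channel position finding

In channel position finding [4], a uniformly random position $\xi\in\{1,\dots,\ell\}$ has rate $r_0$, all other positions have rate $r_1$, and the task is to name $\xi$.

**Corollary 2.** *Fix $\ell\ge2$, and let $r_0\ne r_1$ vary so that $\Delta^2/\min(r_0,r_1)\to0$, where $\Delta=\Delta(r_0,r_1)$. Then*

$$
\sup_{n\ge0}\bigl|p_{\rm err}(n)-h_\ell(\cos^{2n}\Delta)\bigr|\to0,
$$

*and the same holds for $p^{\rm na}_{\rm err}$.*

*Proof.* Two distinct oracles differ in exactly two positions, so $\Gamma_{\xi\xi'}=e^{-n\Delta^2}$ for $\xi\ne\xi'$. Repeat the proof of Corollary 1 with Proposition 1(b). ∎

## VI. Proofs of the Theorems

### A. Idea of the proofs

Classically, decays can be simulated by drawing the waiting time to the next decay and counting it down whenever the input is excited. The geometric distribution is memoryless, so a new waiting time is needed only after a decay.

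The same works in superposition, because $\chi_r$ is an eigenvector of the decrement operator. Thus $n$ queries consume at most about $nr$ copies of $\chi_r$. For close rates, $\lambda\approx e^{-\Delta^2/(2r)}$, and these copies have total overlap about $e^{-n\Delta^2/2}$.

In the other direction, we send a broad superposition of the number $m$ of excited qubits. The observed number $k$ of jumps then says little about small changes of $r$. That information stays in the amplitudes over $m$, which are almost those of $k+1$ waiting-time states.

Throughout this section, queries are made to $\mathcal J^r$, as Lemma 1 allows.

### B. Proof of Theorem 1

Let $S:=\sum_{m\ge0}|m\rangle\langle m+1|$. On a qubit and a counter, define

$$
N_0:=|0\rangle\langle0|\otimes I+|1\rangle\langle1|\otimes S,\qquad N_1:=|1\rangle\langle1|\otimes\langle0| .
$$

Since $N_0^\dagger N_0+N_1^\dagger N_1=I$, these operators form a measurement. It does not depend on $r$, and its outcome $1$ removes the counter. From $S|\chi_r\rangle=\sqrt{1-r}\,|\chi_r\rangle$ and $\langle0|\chi_r\rangle=\sqrt r$, we obtain

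$$
N_0(\psi\otimes\chi_r)=(M_0^r\psi)\otimes\chi_r,\qquad N_1(\psi\otimes\chi_r)=M_1^r\psi \tag{3}
$$

for every vector $\psi$ of the qubit and any working system.

Given an adaptive algorithm, its *simulator* holds a list of counters for each position. It answers each query at position $i$ by applying $(N_0,N_1)$ to the queried qubit and the first remaining counter of list $i$. If a list becomes empty, it stops and gives an arbitrary answer.

Let list $i$ consist of $L_i$ copies of $\chi_{r_i^\xi}$. By (3), the simulator reproduces the real run, outcome by outcome, until some position $i$ has jumped $L_i$ times. That event has probability at most $\sum_i\Pr[\mathrm{Bin}(n,r_i^\xi)\ge L_i]$. The simulator is a measurement on pure states with Gram matrix $\Lambda$, so its error probability is at least $e(\Lambda)$. Averaging over $\xi$ proves Theorem 1. ∎

### C. Proof of Theorem 2

The following lemma extracts waiting-time states from the channel.

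**Lemma 2.** *Let $1\le w\le N$ be integers. There is a non-adaptive procedure with $N$ queries to $\mathcal J^r$, independent of $r$, that outputs an integer $k\ge0$ and $k+1$ counters in a pure state $\varphi_k$, with the following properties.*

1. *The integer $k$ stochastically dominates $\mathrm{Bin}(N-w,r)$.*
2. *The state $\varphi_k$ is supported on tuples $(m_1,\dots,m_{k+1})$ with $N-w<\sum_j(m_j+1)\le N$.*
3. *The expected trace distance between $\varphi_k$ and $\chi_r^{\otimes(k+1)}$ is at most $\frac8w\sqrt{N/r}$.*

*Proof.* Let $q$ be the uniform distribution on $\{N-w,\dots,N-1\}$. Apply $\mathcal J^r$ to each qubit of

$$
\sum_{x\in\{0,1\}^N}\sqrt{q(|x|)\Big/\tbinom N{|x|}}\;|x\rangle , \tag{4}
$$

where $|x|$ is the Hamming weight. Let $b\in\{0,1\}^N$ be the record of outcomes, and let $k=|b|$. The law of $k$ is the $q$-mixture of $\mathrm{Bin}(m,r)$, which gives property 1.

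Let $|b;m\rangle$ be the normalized uniform superposition of the $\binom{N-k}{m-k}$ strings of weight $m$ with $x\ge b$ coordinatewise. Since $\binom{N-k}{m-k}/\binom Nm=\binom mk/\binom Nk$, the unnormalized vector for the record $b$ is

$$
\tbinom Nk^{-1/2}\sum_{m\ge k}\sqrt{q(m)\tbinom mk r^k(1-r)^{m-k}}\;|b;m\rangle .
$$

Exactly $\binom mk$ tuples $(m_1,\dots,m_{k+1})$ satisfy $\sum_j(m_j+1)=m+1$. Each has amplitude $\sqrt{r^{k+1}(1-r)^{m-k}}$ in $\chi_r^{\otimes(k+1)}$. Apply the isometry that sends $|b;m\rangle$ to their normalized uniform superposition. The vector becomes

$$
\Bigl(wr\tbinom Nk\Bigr)^{-1/2}\,\Pi_k\,\chi_r^{\otimes(k+1)},
$$

where $\Pi_k$ projects onto the tuples in property 2. This proves property 2.

Put $\pi_k:=\|\Pi_k\chi_r^{\otimes(k+1)}\|^2$. The value $k$ has probability $\pi_k/(wr)$, and the trace distance in property 3 equals $\sqrt{1-\pi_k}$.

In Bernoulli trials with success probability $r$, the sum $\sum_j(m_j+1)$ is the time of the $(k+1)$th success. Hence, with $P_t(x):=\Pr[\mathrm{Bin}(t,r)\le x]$,

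$$
\pi_k=P_{N-w}(k)-P_N(k).
$$

It follows that $1-\pi_k=(1-P_{N-w}(k))+P_N(k)$ and $\pi_k\le\min\{P_{N-w}(k),1-P_N(k)\}$. Therefore

$$
\pi_k\sqrt{1-\pi_k}\le\sum_{t\in\{N-w,\,N\}}\sqrt{P_t(k)(1-P_t(k))}.
$$

In Appendix A we show that, if $t\le N$ and $Nr\ge1$, then

$$
\sum_{k}\sqrt{P_t(k)(1-P_t(k))}\le4\sqrt{Nr}. \tag{5}
$$

The expected distance is thus at most $8\sqrt{Nr}/(wr)$, as claimed. If $Nr<1$, the claimed bound exceeds $1$ and is trivial. ∎

To prove Theorem 2, run Lemma 2 with $N=n+w$ at all positions in parallel. Give the resulting $k_i+1$ counters to the simulator as list $i$, followed by $n+1$ dummy counters in the state $|0\rangle$. Only finitely many counter values occur, so this is a finite-dimensional non-adaptive algorithm.

Consider the sum of $m_j+1$ over the remaining non-dummy counters of a list. By property 2, it initially exceeds $n$ on the support of the state. Each of $N_0$ and $N_1$ lowers it by at most one. Hence the simulator never reaches a dummy counter, and its output distribution is unchanged if the dummies are put in the state $\chi_{r_i}$.

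Now condition on $k_1,\dots,k_\ell$. If each $\varphi_{k_i}$ were replaced by $\chi_{r_i}^{\otimes(k_i+1)}$, the simulation would be exact by (3), because no list could become empty. This replacement changes the output distribution by at most the sum of the $\ell$ trace distances. Averaging with property 3 proves Theorem 2. ∎

### D. Proof of Theorem 3

Fix $\xi_0\in\Xi$ and put $\mu_i:=nr_i^{\xi_0}$, which tends to infinity. Since $|\sqrt r-\sqrt{r'}|\le\Delta(r,r')$, the assumptions give

$$
nr_i^\xi=\mu_i+O(\sqrt{\mu_i}). \tag{6}
$$

For $r=\sin^2\vartheta$ and $r'=\sin^2\vartheta'$ with $\vartheta,\vartheta'\in(0,\pi/2]$, we have

$$
\bigl(\sqrt{1-r}-\sqrt{1-r'}\bigr)^2=4\sin^2\frac{\vartheta+\vartheta'}2\,\sin^2\frac{\Delta(r,r')}2, \tag{7}
$$

and $\sin^2\frac{\vartheta+\vartheta'}2$ lies between $r$ and $r'$. From (2), (6) and (7),

$$
\lambda(r_i^\xi,r_i^{\xi'})^{-2}=1+(1+o(1))\,\frac{n\Delta(r_i^\xi,r_i^{\xi'})^2}{\mu_i}.
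$$

Consequently, whenever $L_i/\mu_i\to1$ for all $i$, the matrix $\Lambda$ of Theorem 1 satisfies $\Lambda-\Gamma\to0$. Thus $e(\Lambda)=e(\Gamma)+o(1)$.

For the lower bound, take $L_i=\lceil\mu_i+\mu_i^{3/4}\rceil$. By (6) and Chebyshev's inequality, the binomial tails in Theorem 1 tend to zero. Hence $p_{\rm err}(n)\ge e(\Gamma)-o(1)$.

For the upper bound, take $L_i=\lfloor\mu_i-2\mu_i^{3/4}\rfloor$. Run Lemma 2 at position $i$ with $N=n$ and $w_i=\lceil n\mu_i^{-1/4}\rceil$. By (6),

$$
(n-w_i)r_i^\xi=\mu_i-\mu_i^{3/4}+O(\sqrt{\mu_i}).
$$

Property 1 and Chebyshev's inequality show that $k_i\ge L_i$ with probability tending to one. The bound in property 3 is $O(\mu_i^{-1/4})$.

Keep the first $L_i$ counters at each position, padding with $|0\rangle$ if there are too few. The resulting state is within trace distance $o(1)$ of $\bigotimes_i\chi_{r_i^\xi}^{\otimes L_i}$. The optimal measurement for these ideal states gives $p^{\rm na}_{\rm err}(n)\le e(\Gamma)+o(1)$. Since $p_{\rm err}(n)\le p^{\rm na}_{\rm err}(n)$, Theorem 3 follows. ∎

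### E. Proof of Theorem 4

Replace the intermediate channels of an algorithm by Stinespring isometries and keep their environments. For each record $b\in\{0,1\}^n$, the final state under hypothesis $\xi$ is then an unnormalized vector $\psi_b^\xi$. Put

$$
a_b:=\sum_\xi p_\xi\|\psi_b^\xi\|^2,\qquad g_b:=\langle\psi_b^0|\psi_b^1\rangle,\qquad y_b:=\frac{2\sqrt{p_0p_1}\,|g_b|}{a_b}\in[0,1].
$$

Terms with $a_b=0$ are omitted here and below. By Proposition 1(a), the best measurement of the record and the state has error probability

$$
\frac12\Bigl(1-\sum_ba_b\sqrt{1-y_b^2}\Bigr). \tag{8}
$$

Let $\lambda=\lambda(r_0,r_1)$. By (2),

$$
M_0^{r_0\dagger}M_0^{r_1}+\lambda^{-1}M_1^{r_0\dagger}M_1^{r_1}=I .
$$

Isometries preserve inner products, so induction over the queries gives the conservation law

$$
\sum_b\lambda^{-|b|}g_b=1. \tag{9}
$$

Since $\lambda\le1$, binomial domination and (2) give

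$$
\sum_ba_b\lambda^{-2|b|}\le\sum_\xi p_\xi\bigl(1+r_\xi(\lambda^{-2}-1)\bigr)^n=Z_n .
$$

From (9) and the Cauchy–Schwarz inequality,

$$
4p_0p_1\le\Bigl(\sum_ba_by_b\lambda^{-|b|}\Bigr)^2\le Z_n\sum_ba_by_b^2 .
$$

As $\sum_ba_b=1$, concavity of the square root yields $\sum_ba_b\sqrt{1-y_b^2}\le\sqrt{1-4p_0p_1/Z_n}$. Substituting into (8) proves Theorem 4. ∎

### F. Proof of Theorem 5

We write $A\asymp B$ if $A/B$ lies between two positive constants for large $n$. Under the assumptions,

$$
|s_0-s_1|\asymp|c_0-c_1|\asymp|r_0-r_1|\asymp n^{-1/2},\qquad
\delta:=1-\cos\Delta=\frac{\tau}{2n}+O(n^{-2}).
$$

The function $h$ is increasing, and it is smooth near $e^{-\tau/2}$.

*Adaptive lower bound.* By (7), $(c_0-c_1)^2/r_\xi=\Delta^2(1+O(n^{-1/2}))$. Hence $Z_n=e^\tau+O(n^{-1/2})$, and Theorem 4 gives the required bound.

*Adaptive upper bound.* We design a query after which the overlap of the two candidate states does not depend on the outcome. Suppose that we hold one of two known unit vectors $\psi^0,\psi^1$ with inner product $F\in(0,1)$. Put

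$$
\kappa:=\frac{s_1}{s_0},\qquad \varepsilon:=\sqrt{\kappa+\kappa^{-1}-2+2\delta},\qquad D:=\sqrt{1-F^2},
$$

$$
\nu:=\frac{D^2}{(D+\varepsilon)^2},\qquad F':=\frac F{1+\nu\delta},\qquad
G:=\begin{pmatrix}1&F\\F&1\end{pmatrix},\qquad X:=\nu\begin{pmatrix}\kappa&F'\\F'&\kappa^{-1}\end{pmatrix}.
$$

Clearly $X\succeq0$. We claim that $G-X\succeq0$. Since $0\le F-F'\le\delta\le1$,

$$
(F-\nu F')^2\le\bigl(F(1-\nu)+\nu\delta\bigr)^2\le F^2(1-\nu)^2+2\nu\delta .
$$

Hence $\det(G-X)\ge(1-\nu)^2D^2-\nu\varepsilon^2$. This is nonnegative because $1-\nu\ge1-\sqrt\nu=\varepsilon/(D+\varepsilon)$. At least one diagonal entry of $G-X$ is positive, so the claim follows.

Choose vectors $u^0,u^1$ with Gram matrix $G-X$ and $v^0,v^1$ with Gram matrix $X$. The map $\psi^\xi\mapsto|0\rangle u^\xi+|1\rangle v^\xi$ preserves inner products. Apply it and query the first qubit.

The two unnormalized outputs have Gram matrix $(s_\xi s_{\xi'}X_{\xi\xi'})$ after a jump, and $(G_{\xi\xi'}-(1-c_\xi c_{\xi'})X_{\xi\xi'})$ otherwise. Since $1-c_0c_1=s_0s_1+\delta$, these matrices equal

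$$
\nu s_0s_1\begin{pmatrix}1&F'\\F'&1\end{pmatrix}\qquad\text{and}\qquad(1-\nu s_0s_1)\begin{pmatrix}1&F'\\F'&1\end{pmatrix}.
$$

After either outcome, an isometry therefore maps the normalized outputs to one fixed pair of unit vectors with inner product $F'$.

To start, query $(|0\rangle+|1\rangle)/\sqrt2$ until the outcome $0$ occurs, at most $n_0=\lceil\log_2n\rceil$ times. This fails with probability at most $1/n$ under either hypothesis. On success, we hold $(|0\rangle+c_\xi|1\rangle)/\sqrt{1+c_\xi^2}$. Then perform the above step $n-n_0$ times, and let $F_t,D_t,\nu_t$ be the values after $t$ steps.

We have $D_0\ge|c_0-c_1|/2$ and $\varepsilon\asymp n^{-1/2}$. Thus $\nu_0$ is bounded below by a positive constant, and $\nu_t\ge\nu_0$ for all $t$. For $1\le t\le n-n_0$, it follows that

$$
D_t^2\ge1-(1+\nu_0\delta)^{-2t}=\Omega(t/n),\qquad 1-\nu_t\le\frac{2\varepsilon}{D_t}=O(t^{-1/2}).
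$$

Hence $\sum_{t<n-n_0}\nu_t=n-O(\sqrt n)$, and

$$
\ln F_{n-n_0}\le-\sum_{t<n-n_0}\ln(1+\nu_t\delta)=-\frac\tau2+O(n^{-1/2}).
$$

The optimal measurement for the final pair has error at most $h(F_{n-n_0})+1/n$. This proves the adaptive part.

*Non-adaptive algorithms.* We first reduce the problem to a distribution on Hamming weights, in the manner of [7]. We may assume a pure input $\sum_x|x\rangle\phi_x$. Let $q(m):=\sum_{|x|=m}\|\phi_x\|^2$. Then

$$
\sum_{|b|=k}\langle\psi_b^\xi|\psi_b^{\xi'}\rangle=\sum_{m\ge k}q(m)\tbinom mk(s_\xi s_{\xi'})^k(c_\xi c_{\xi'})^{m-k}.
$$

Define

$$
(B_\rho q)(k):=\sum_{m\ge k}q(m)\tbinom mk\rho^k(1-\rho)^{m-k},\qquad \bar r:=\frac{s_0s_1}{\cos\Delta},\qquad \hat q(m):=q(m)\cos^m\Delta .
$$

The sums $a_k,g_k$ of $a_b,g_b$ over $|b|=k$ are then given by

$$
a=p_0B_{r_0}q+p_1B_{r_1}q,\qquad g=B_{\bar r}\hat q. \tag{10}
$$

Every $g_b$ is nonnegative, and $y\mapsto\sqrt{1-y^2}$ is concave. Merging the records of equal weight therefore cannot increase (8). It leaves (8) unchanged for the input (4) with $N=n$ and this $q$. Hence, with $y_k:=2\sqrt{p_0p_1}\,g_k/a_k$,

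$$
p^{\rm na}_{\rm err}(n)=\min_q\frac12\Bigl(1-\sum_ka_k\sqrt{1-y_k^2}\Bigr), \tag{11}
$$

where $q$ ranges over distributions on $\{0,\dots,n\}$.

Put $y_*:=2\sqrt{p_0p_1}\cos^n\Delta$ and $D_*:=\sqrt{1-y_*^2}$. Both are bounded away from zero. For $y\in[0,1]$ and $D=\sqrt{1-y^2}$,

$$
D_*(D_*-D)=y_*(y-y_*)+\tfrac12(y-y_*)^2+\tfrac12(D-D_*)^2,\qquad |D-D_*|\le\frac{2|y-y_*|}{D_*}. \tag{12}
$$

Define

$$
U(q):=\sum_mq(m)\Bigl(1-\frac mn\Bigr),\qquad V(q):=\sum_ka_k(y_k-y_*)^2 .
$$

Since $-\ln\cos\Delta\asymp1/n$, we have, uniformly for $0\le m<n$,

$$
\cos^m\Delta-\cos^n\Delta\asymp1-\frac mn. \tag{13}
$$

Thus $\sum_ka_k(y_k-y_*)$ lies between two positive constant multiples of $U(q)$. Averaging (12) with weights $a_k$ and using (11), we obtain

$$
p^{\rm na}_{\rm err}(n)-h(\cos^n\Delta)\asymp\min_q\bigl(U(q)+V(q)\bigr).
$$

The term $U$ is the cost of leaving qubits unexcited, and $V$ is the cost of letting the conditional error depend on $k$. The following lemma, proved in Appendix B, balances them.

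**Lemma 3.** *Under the assumptions of Theorem 5, let $\beta=n^{-2/5}$ if $p_0=p_1$, and $\beta=n^{-1/3}$ otherwise. Then $\min_q(U(q)+V(q))\asymp\beta$.*

Since $h(\cos^n\Delta)=h(e^{-\tau/2})+O(1/n)$, Theorem 5 follows. ∎

## VII. Concluding remarks

When the angles differ by $O(n^{-1/2})$ and $nr\to\infty$, amplitude damping channels are asymptotically as distinguishable as coherent states. This determines the limiting error curves of both amplitude damping problems studied in [1].

Two regimes are not settled here. If $nr$ stays bounded, Theorem 3 does not apply. If the rates are fixed and $n\to\infty$, our additive error terms are too large to determine the error exponent. We also do not know the exact order of the adaptive correction in Theorem 5, beyond the bound $O(n^{-1/2})$.

The lower bounds rest on a program state that survives every query without a jump. It would be interesting to characterize the channels that admit such a reusable program.

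## Appendix A: Proof of inequality (5)

Let $v=tr(1-r)\le Nr$. The fourth central moment of $\mathrm{Bin}(t,r)$ is at most $v+3v^2\le4(Nr)^2$, because $Nr\ge1$. By Markov's inequality, for real $x\ne tr$,

$$
\sqrt{P_t(x)(1-P_t(x))}\le\min\Bigl\{\frac12,\ \frac{2Nr}{(x-tr)^2}\Bigr\}.
$$

The function $P_t$ is constant on each interval $[k,k+1)$, so the sum in (5) equals the integral of the left side over $\mathbb R$. The integral of the right side is $4\sqrt{Nr}$. ∎

## Appendix B: Proof of Lemma 3

Put $\gamma:=1/(\beta\sqrt n)$, which tends to zero. Note that $\gamma^2=\sqrt\beta$ if $p_0=p_1$, and $\gamma=\sqrt\beta$ otherwise.

### 1. Lower bound

We may assume $U(q)\le\beta$. Let $\omega:=1/(2\beta n)$, so that $\omega\le\beta$ and $n\omega^2\to0$. Write $z_\rho:=1-\rho+\rho e^{i\omega}$, which has modulus at most one. By the Cauchy–Schwarz inequality, (10) and (13),

$$
\begin{aligned}
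\sqrt{V(q)}&\ge\Bigl|\sum_ka_k(y_k-y_*)e^{i\omega k}\Bigr|\\
&\ge y_*\Bigl|\sum_mq(m)\,z_{\bar r}^m\Bigl[1-p_0\Bigl(\frac{z_{r_0}}{z_{\bar r}}\Bigr)^m-p_1\Bigl(\frac{z_{r_1}}{z_{\bar r}}\Bigr)^m\Bigr]\Bigr|-O(\beta).
\end{aligned}
$$

We have $\bar r=(r_0+r_1)/2+O(1/n)$ and

$$
z_{r_\xi}/z_{\bar r}=1+(r_\xi-\bar r)\bigl(i\omega+O(\omega^2)\bigr).
$$

Put $u:=n\omega(r_1-r_0)/2$, so that $|u|\asymp\gamma$. Uniformly for $0\le m\le n$,

$$
\Bigl(\frac{z_{r_0}}{z_{\bar r}}\Bigr)^m=e^{-iu}+O\Bigl(\omega+1-\frac mn\Bigr),\qquad
\Bigl(\frac{z_{r_1}}{z_{\bar r}}\Bigr)^m=e^{iu}+O\Bigl(\omega+1-\frac mn\Bigr).
$$

These error terms average to $O(\beta)$ under $q$. Moreover, $z_{\bar r}^m=e^{i\omega\bar rm}+O(n\omega^2)$, and so

$$
\Bigl|\sum_mq(m)z_{\bar r}^m\Bigr|\ge1-\omega nU(q)-o(1)\ge\tfrac12-o(1).
$$

Therefore

$$
\sqrt{V(q)}\ge\bigl(\tfrac12-o(1)\bigr)\,y_*\,\bigl|1-\cos u-i(p_1-p_0)\sin u\bigr|-O(\beta).
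$$

The modulus is of order $\gamma^2$ if $p_0=p_1$ and of order $\gamma$ otherwise. In both cases it is of order $\sqrt\beta$. Hence $V(q)=\Omega(\beta)$, uniformly in $q$.

### 2. Upper bound

Let $\phi(t):=630^{1/4}\max\{t(1-t),0\}$. Then $f:=\phi^4$ is a probability density on $[0,1]$. The functions $\phi$, $\phi^2$ and $(\phi^2)'$ are Lipschitz on $\mathbb R$. Draw $T$ with density $f$, and let $q$ be the law of $\mathrm{Bin}(n,e^{-\beta T})$. Then $U(q)\le\beta$.

For nonnegative functions, let $d(f_1,f_2):=\|\sqrt{f_1}-\sqrt{f_2}\|_2$ be the Hellinger distance. It does not increase under stochastic maps, and $d(f_1,f_2)^2\le\|f_1-f_2\|_1$. Since $|y-y_*|\le2|\sqrt y-\sqrt{y_*}|$ on $[0,1]$, equation (10) gives

$$
\sqrt{V(q)}\le2\,d(g,\,a\cos^n\Delta)\le2\,d(\hat q,\,q\cos^n\Delta)+2\,d(B_{\bar r}q,\,a).
$$

The first term on the right is $O(\sqrt\beta)$ by (13).

For the second term, $B_\rho q$ is the law of $\mathrm{Bin}(n,\rho e^{-\beta T})$. It is the image of the shifted density $f_\zeta:=f(\cdot+\zeta)$, with $\zeta=\beta^{-1}\ln\frac{\rho}{s_0s_1}$, under the stochastic map

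$$
t\mapsto\mathrm{Bin}\bigl(n,\min\{1,s_0s_1e^{-\beta t}\}\bigr),
$$

which does not depend on $\rho$. The shifts for $r_1$ and $r_0$ are opposite, say $\zeta$ and $-\zeta$, with $|\zeta|\asymp\gamma$. The shift $\bar\zeta$ for $\bar r$ is $O(1/(\beta n))=O(\beta)$. Hence

$$
d(B_{\bar r}q,a)\le d(f_{\bar\zeta},f)+d\bigl(f,\,p_0f_{-\zeta}+p_1f_\zeta\bigr).
$$

For large $n$, all these densities are supported in $[-1,2]$. Since $\sqrt f$ is Lipschitz, the first term is $O(\beta)$ and the second is $O(\gamma)$. This settles the case $p_0\ne p_1$.

For $p_0=p_1$, put $A=\phi(t+\zeta)$ and $B=\phi(t-\zeta)$. The inequality $\sqrt{x^2+x'^2}\le x+x'^2/(2x)$ for $x>0$ gives

$$
0\le\sqrt{\frac{A^4+B^4}2}-\frac{A^2+B^2}2\le\frac{(A-B)^2}2=O(\zeta^2).
$$

Since $(\phi^2)'$ is Lipschitz, $(A^2+B^2)/2=\phi(t)^2+O(\zeta^2)$. The second term is therefore $O(\gamma^2)$. In both cases, $V(q)=O(\beta)$. ∎
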